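# On the Role of Optimality in Generalization Error Bounds for Norm-Constrained Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm constraints in value-at-risk (VaR) and conditional value-at-risk (CVaR) minimization have been justified by margin bounds on the probability of a large out-of-sample loss. These bounds treat all portfolios of a given norm alike, and in that form their optimal order is known. In this paper, we refine the bound of Gotoh and Takeda for $T$ independent, identically distributed returns of Euclidean norm at most $B$. First, we prove a uniform bound in which the norm of a portfolio is replaced by its residual in the optimality condition of a ridge-penalized CVaR minimization. Second, we show that the complexity term disappears for the minimizer. Take a closed convex feasible set with norm bound $C$, a margin $\gamma$ and the penalty weight $\gamma/C^2$, and let $(1-\beta)T\ge 10B^2C^2/\gamma^2$. Then, with confidence $1-\delta$, the loss of the minimizer exceeds its empirical $\beta$-VaR by more than $\gamma$ with probability at most $(1-\beta)+O(\sqrt{(1-\beta)L/T}+L/T)$, where $L=\ln(2T/\delta)$. The condition on $T$ is necessary up to a constant factor. Third, we derive corresponding bounds for the robust CVaR model and the tracking portfolio problem.

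**Keywords:** portfolio optimization; norm constraint; generalization error bound; robust portfolio; CVaR (conditional value-at-risk)

## 1 Introduction

A portfolio is selected on historical returns and judged on future ones. With many assets and few observations, the two assessments can differ greatly, especially when the criterion depends only on the tail of the loss. A standard remedy is to restrict the norm of the weight vector $\boldsymbol\pi$ (DeMiguel et al. 2009).

Gotoh and Takeda (2011, Theorem 1) supported this remedy by adapting the margin theory of Bartlett (1998) and Schölkopf et al. (2000). Suppose that $T$ returns of Euclidean norm at most $B$ are drawn independently from one distribution. They show that, with probability at least $1-\delta$, a portfolio of norm at most $C$ whose empirical $\beta$-VaR lies a margin $\gamma$ below a threshold $\theta$ satisfies

$$\mathbb P\{\text{loss}>\theta\}\le(1-\beta)+\sqrt{\frac2T\left\{\frac{4c^2(C^2+1)(B^2+\theta^2)\log_2(2T)}{\gamma^2}+\ln\frac2{\delta\mathrm e}\right\}},\tag{1}$$

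where $c$ is a constant.

The underlying margin bound has been sharpened by Bartlett and Mendelson (2002), Grønlund, Kamma and Larsen (2020), and Larsen and Schalburg (2025). Put $d:=B^2C^2/\gamma^2$. For $1\le d\le T$, the last of these results replaces the square root in (1) by a quantity of order

$$\sqrt{\frac{1-\beta}{T}\left\{d\ln\frac{\mathrm e}{1-\beta}+\ln\frac{\mathrm e}\delta\right\}}+\frac1T\left\{d\ln\frac{\mathrm eT}{d}+\ln\frac{\mathrm e}\delta\right\}.\tag{2}$$

This matches the known lower bounds for large-margin halfspaces. A dimension-free bound of smaller order must therefore use more than the norm of the portfolio.

One such piece of information is that the portfolio solves an optimization problem. The scenario approach uses it without any margin (Ramponi and Campi 2018, Arici et al. 2021, Campi and Garatti 2021). Its bounds depend on the number of assets or of support scenarios, and either can be as large as $T$. Leave-one-out estimates based on dual variables are dimension-free, but they control only an expectation (Jaakkola and Haussler 1999, Zhang 2003). Uniform stability gives high-probability bounds (Bousquet and Elisseeff 2002, Bousquet, Klochkov and Zhivotovskiy 2020, Nguyen-Cung and Nguyen 2026). Even if the variation of the VaR is ignored, however, the penalty weight $\gamma/C^2$ gives a stability coefficient of order $d/((1-\beta)T)$. This is added to a probability that should itself be close to $1-\beta$.

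The work closest to ours in method is Hanneke and Kontorovich (2026). By counting sets of observations that are misclassified after being deleted, they obtain a logarithm-free bound, sharp up to a constant factor, for the homogeneous hard-margin support vector machine. In CVaR minimization a fraction $1-\beta$ of the observations lies in the tail by design, and the coefficient of this fraction must be kept equal to one.

The contributions of this paper are as follows. All of them assume independent, identically distributed and bounded returns, and use the Euclidean norm.

- We prove a uniform bound governed by the optimality residual of a portfolio in a ridge-penalized CVaR minimization (Theorem 1). It implies (1) up to absolute constants. It improves on (2) for portfolios with small residual, though not for arbitrary portfolios.

- For the minimizer with penalty weight $\gamma/C^2$, both terms of (2) that contain $d$ disappear once $(1-\beta)T\ge10d$, at the price of a logarithm of $(1-\beta)T$ added to $\ln(1/\delta)$ (Corollary 1). This threshold is of the right order (Proposition 2).

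- We give a radius of the uncertainty set that suffices for the robust CVaR model to attain approximately its nominal level out of sample (Corollary 2). We also extend the main theorem to index tracking (Theorem 2).

Section 2 introduces the residual. Section 3 states the bounds and examines their sharpness, and Section 4 treats tracking portfolios. Section 5 lists what remains open. The theorems are proved in the Appendix.

## 2 Optimality View on the Norm Constraint

### 2.1 Empirical VaR and CVaR

Throughout, $\|\cdot\|$ is the Euclidean norm and $[x]^+:=\max\{x,0\}$. The return $\boldsymbol{\mathcal R}$ is a random vector in $\mathbb R^n$ with $\|\boldsymbol{\mathcal R}\|\le B$, where $B>0$. The observations $\boldsymbol R_1,\dots,\boldsymbol R_T$ are independent copies of it, and the loss is $f(\boldsymbol\pi,\boldsymbol R):=-\boldsymbol R^\top\boldsymbol\pi$.

Portfolios range over a nonempty closed convex set $\Pi$ that does not depend on the data. It may encode budget, short-sale and norm constraints. Its normal cone at $\boldsymbol\pi$ is denoted by $N_\Pi(\boldsymbol\pi)$.

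Fix $\beta\in(0,1)$ and put $k:=(1-\beta)T$, which need not be an integer. The empirical VaR, $\alpha_\beta^T(\boldsymbol\pi)$, is the $(\lfloor k\rfloor+1)$-th largest of the losses $f_t:=f(\boldsymbol\pi,\boldsymbol R_t)$. The empirical CVaR (Rockafellar and Uryasev 2002) is

$$\phi_\beta^T(\boldsymbol\pi):=\min_\alpha\Big\{\alpha+\frac1k\sum_{t}[f_t-\alpha]^+\Big\}=\max\Big\{\frac1k\sum_tu_tf_t:\ \boldsymbol u\in[0,1]^T,\ \sum_tu_t=k\Big\}.$$

A feasible $\boldsymbol u$ attains the maximum exactly when

$$u_t=1\ \text{ if } f_t>\alpha_\beta^T(\boldsymbol\pi),\qquad u_t=0\ \text{ if } f_t<\alpha_\beta^T(\boldsymbol\pi).\tag{3}$$

The subdifferential $\partial\phi_\beta^T(\boldsymbol\pi)$ consists of the vectors $-\frac1k\sum_tu_t\boldsymbol R_t$ for these $\boldsymbol u$.

### 2.2 The Optimality Residual

For $\lambda>0$, let $\boldsymbol\pi_\lambda$ be the unique solution of

$$\min\Big\{\phi_\beta^T(\boldsymbol\pi)+\frac\lambda2\|\boldsymbol\pi\|^2:\ \boldsymbol\pi\in\Pi\Big\}.\tag{4}$$

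We define the *residual* of any $\boldsymbol\pi\in\Pi$ by

$$\rho_\lambda(\boldsymbol\pi):=\frac1\lambda\operatorname{dist}\big(\boldsymbol0,\ \partial\phi_\beta^T(\boldsymbol\pi)+\lambda\boldsymbol\pi+N_\Pi(\boldsymbol\pi)\big).$$

The distance is attained, because the set is the sum of a compact set and a closed one.

**Proposition 1** *The following statements hold.*

1. *$\rho_\lambda(\boldsymbol\pi)=0$ if and only if $\boldsymbol\pi=\boldsymbol\pi_\lambda$. In general, $\rho_\lambda(\boldsymbol\pi)\le\|\boldsymbol\pi\|+B/\lambda$.*
2. *If $\|\boldsymbol\pi\|\le C$ on $\Pi$, then $\phi_\beta^T(\boldsymbol\pi_\lambda)\le\min_\Pi\phi_\beta^T+\lambda C^2/2$.*
3. *Let $\Pi=\{\boldsymbol\pi\in P:\|\boldsymbol\pi\|\le C\}$ with $P$ closed and convex. Suppose that $\boldsymbol\pi^*$ minimizes $\phi_\beta^T$ over $\Pi$ with a multiplier $\nu\ge\lambda$ for the norm constraint, i.e., $\|\boldsymbol\pi^*\|=C$ and $\boldsymbol0\in\partial\phi_\beta^T(\boldsymbol\pi^*)+\nu\boldsymbol\pi^*+N_P(\boldsymbol\pi^*)$. Then $\boldsymbol\pi^*=\boldsymbol\pi_\lambda$.*

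**Proof.** A zero residual is the optimality condition of (4). Every subgradient of $\phi_\beta^T$ has norm at most $B$, and $\boldsymbol0\in N_\Pi(\boldsymbol\pi)$, so the first statement follows. For the second, evaluate the objective of (4) at a minimizer of $\phi_\beta^T$. The third follows from $(\nu-\lambda)\boldsymbol\pi^*+N_P(\boldsymbol\pi^*)\subset N_\Pi(\boldsymbol\pi^*)$. □

## 3 Generalization Error Bounds for Norm-Constrained Portfolios

### 3.1 Bounds with the Optimality Residual

Our bounds are expressed through the function

$$\varepsilon_T(K,L):=\frac{K+\sqrt{12KL}+14L}{T}.$$

Probabilities involving $\boldsymbol{\mathcal R}$ refer to a new return, with the observations held fixed.

**Theorem 1** *Under the assumptions of Section 2.1, fix $\lambda>0$, $\gamma>0$ and $\delta\in(0,1)$, and let*

$$K:=\max\Big\{(1-\beta)T,\ \frac{10B^2}{\lambda\gamma}\Big\},\qquad L(\boldsymbol\pi):=\ln\frac{30\sqrt{K+2}}\delta+\frac{160B^2\rho_\lambda(\boldsymbol\pi)^2}{\gamma^2}\ln(3T).$$

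*Then, with probability at least $1-\delta$, all $\boldsymbol\pi\in\Pi$ simultaneously satisfy*

$$\mathbb P\{f(\boldsymbol\pi,\boldsymbol{\mathcal R})>\alpha_\beta^T(\boldsymbol\pi)+\gamma\}\le\varepsilon_T(K,L(\boldsymbol\pi)).\tag{5}$$

*Also, with probability at least $1-\delta$, the solution of (4) satisfies*

$$\mathbb P\{f(\boldsymbol\pi_\lambda,\boldsymbol{\mathcal R})\ge\alpha_\beta^T(\boldsymbol\pi_\lambda)\}\ge(1-\beta)-2\sqrt{\frac{(1-\beta)\ln(1/\delta)}T}-\frac1T.\tag{6}$$

**Corollary 1** *Suppose in addition that $\|\boldsymbol\pi\|\le C$ on $\Pi$, that $\lambda=\gamma/C^2$, and that*

$$(1-\beta)T\ge\frac{10B^2C^2}{\gamma^2}.\tag{7}$$

*Then $\phi_\beta^T(\boldsymbol\pi_\lambda)\le\min_\Pi\phi_\beta^T+\gamma/2$. With probability at least $1-\delta$, every $\theta\ge\alpha_\beta^T(\boldsymbol\pi_\lambda)+\gamma$, and hence every $\theta\ge\phi_\beta^T(\boldsymbol\pi_\lambda)+\gamma$, satisfies*

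$$\mathbb P\{f(\boldsymbol\pi_\lambda,\boldsymbol{\mathcal R})>\theta\}\le(1-\beta)+\sqrt{\frac{12(1-\beta)L_0}T}+\frac{14L_0}T,\qquad L_0:=\ln\frac{30\sqrt{(1-\beta)T+2}}\delta.\tag{8}$$

Theorem 1 is proved in the Appendix. Corollary 1 follows from it and Proposition 1, since (7) gives $K=k$ and since $\alpha_\beta^T\le\phi_\beta^T$. By the third part of Proposition 1, (8) also covers the unpenalized norm-constrained CVaR minimizer on every sample for which its multiplier is at least $\gamma/C^2$.

Let us see how the parameters enter. The right-hand side of (8) contains none of $n$, $B$, $C$ and $\gamma$. The norm bound and the margin only determine, through (7), the sample size from which (8) applies.

Suppose that we wish to certify a loss probability of at most $(1+\epsilon)(1-\beta)$, where $0<\epsilon<1$. The numbers of observations required by (2) and by Corollary 1 are, respectively, of order

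$$\frac{1}{1-\beta}\cdot\frac{d\ln\frac{\mathrm e}{1-\beta}+\ln\frac{\mathrm e}{\delta}}{\epsilon^2}\qquad\text{and}\qquad\frac1{1-\beta}\Big(d+\frac{\ln\frac{\mathrm e}{\epsilon\delta}}{\epsilon^2}\Big).$$

Thus $d$ is no longer multiplied by $\epsilon^{-2}$ or by a logarithm. The parameters $\beta$, $\gamma$ and $C$ can still be tuned over a finite list fixed in advance, provided that $\delta$ is divided by the length of the list.

**Remark 1** *Theorem 1 implies (1) up to absolute constants. Let $\Pi$ be the ball of radius $C$. For sufficiently large $\lambda$, we have $K=k$ and $\rho_\lambda\le2C$ on $\Pi$. Apply (5) in this way with the margins $2^{1-i}BC$ and the confidence parameters $2^{-i}\delta$, $i\ge1$. For all $\boldsymbol\pi\in\Pi$ and $\theta>\alpha_\beta^T(\boldsymbol\pi)$, we obtain*

$$\mathbb P\{f(\boldsymbol\pi,\boldsymbol{\mathcal R})>\theta\}\le\varepsilon_T(k,L),\qquad L=O\Big(\frac{B^2C^2\ln(3T)}{(\theta-\alpha_\beta^T(\boldsymbol\pi))^2}+\ln\frac1\delta\Big).$$

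*Margins of $2BC$ or more need not be considered, since the probability is then zero. Replacing $(\boldsymbol{\mathcal R},\beta)$ by $(-\boldsymbol{\mathcal R},1-\beta)$ similarly yields the lower bound in Theorem 1 of Gotoh and Takeda (2011). This specialization discards the information in the residual, and its logarithmic factors are weaker than those of (2).*

**Remark 2** *Problem (4) need not be solved exactly. By strong convexity, a feasible portfolio whose objective value is within $\lambda\gamma^2/(8B^2)$ of the minimum lies within distance $\gamma/(2B)$ of $\boldsymbol\pi_\lambda$. Its losses and its VaR then differ from those of $\boldsymbol\pi_\lambda$ by at most $\gamma/2$. Hence it satisfies the upper bound for $\boldsymbol\pi_\lambda$ with the margin $2\gamma$.*

### 3.2 Size of the Uncertainty Set in Robust CVaR Minimization

Suppose that each observed return may be perturbed within a Euclidean ball of radius $\omega>0$. By Proposition 2 of Gotoh and Takeda (2011), the robust CVaR minimization is

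$$\min\{\phi_\beta^T(\boldsymbol\pi)+\omega\|\boldsymbol\pi\|:\ \boldsymbol\pi\in\Pi\}.\tag{9}$$

The worst-case empirical VaR in this model is $\alpha_\beta^T(\boldsymbol\pi)+\omega\|\boldsymbol\pi\|$. The equivalent ridge weight depends on the data, but the residual term in Theorem 1 allows us to round it to a grid.

**Corollary 2** *Under the assumptions of Section 2.1, suppose that the weights of each $\boldsymbol\pi\in\Pi$ sum to one. Fix $\omega>0$ and $\delta\in(0,1)$, and let $K:=\max\{(1-\beta)T,\,10B^2/\omega^2\}$. With probability at least $1-\delta$, every solution $\boldsymbol\pi^*$ of (9) satisfies*

$$\mathbb P\{f(\boldsymbol\pi^*,\boldsymbol{\mathcal R})>\alpha_\beta^T(\boldsymbol\pi^*)+\omega\|\boldsymbol\pi^*\|\}\le\varepsilon_T(K,L^*),$$

*where $L^*:=\ln(30\sqrt{K+2}/\delta)+2\ln\big(2+T\ln(n\|\boldsymbol\pi^*\|^2)\big)+2$.*

**Proof.** We may assume $K\le T$ and $T\ge40$, since the bound exceeds one otherwise. For $i\ge0$, put $c_i:=n^{-1/2}(1+1/T)^i$ and apply (5) with

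$$\lambda_i=\omega/c_i,\qquad\gamma_i=\omega c_i,\qquad\delta_i=\frac{\delta}{(i+1)(i+2)}.$$

These choices all give the stated $K$, and $\sum_i\delta_i=\delta$.

As $\|\boldsymbol\pi^*\|\ge n^{-1/2}$, there is an $i$ with $c_i\le\|\boldsymbol\pi^*\|<c_{i+1}$. It satisfies $i\le T\ln(n\|\boldsymbol\pi^*\|^2)$ and $\gamma_i\le\omega\|\boldsymbol\pi^*\|$. The optimality condition of (9) gives $\rho_{\lambda_i}(\boldsymbol\pi^*)\le\|\boldsymbol\pi^*\|-c_i\le c_i/T$. The residual term of $L(\boldsymbol\pi^*)$ is therefore at most $160B^2\ln(3T)/(\omega T)^2\le16\ln(3T)/T\le2$. □

In particular, with the radius $\omega=B\sqrt{10/((1-\beta)T)}$ we have $K=k$, so the leading term of the bound is exactly $1-\beta$.

### 3.3 Sharpness of the Bounds

Let $V(\boldsymbol\pi)$ denote the left-hand side of (5).

**Proposition 2**

1. *Let $\Pi=\{\boldsymbol\pi\}$, $\gamma<2B\|\boldsymbol\pi\|$ and $p\in(0,1)$. There is a return distribution with $\|\boldsymbol{\mathcal R}\|\le B$ under which $V(\boldsymbol\pi)=p$ with probability $\mathbb P\{\mathrm{Bin}(T,p)\le k\}$.*
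2. *Let $C\ge2$, $\gamma<B/2$ and $\lambda=\gamma/C^2$, and suppose that $d=B^2C^2/\gamma^2$ satisfies $\max\{32k,256\}\le d\le T$. There are a dimension $n$, a closed convex set $\Pi$ of portfolios with total weight one and norm at most $C$, and a return distribution with $\|\boldsymbol{\mathcal R}\|\le B$, such that $V(\boldsymbol\pi_\lambda)\ge d/(32T)$ with probability at least $1/2$.*

**Proof.** For the first part, let $\boldsymbol{\mathcal R}$ equal $-B\boldsymbol\pi/\|\boldsymbol\pi\|$ with probability $p$ and $B\boldsymbol\pi/\|\boldsymbol\pi\|$ otherwise. The empirical VaR is the smaller of the two possible losses exactly when the larger one is observed at most $k$ times.

For the second part, take assets $0,1,\dots,n'$ with $n'=2T^2$ and coordinate vectors $\boldsymbol e_i$. Put $a:=2\gamma/B$ and

$$\Pi:=\Big\{\boldsymbol\pi:\ \pi_0=1,\ \sum_{i\ge1}\pi_i=0,\ \pi_i\ge-a\ (i\ge1),\ \|\boldsymbol\pi\|\le C\Big\}.$$

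With probability $d/(16T)$, a uniformly chosen asset $i\ge1$ crashes and $\boldsymbol{\mathcal R}=-B\boldsymbol e_i$. Otherwise $\boldsymbol{\mathcal R}=B\boldsymbol e_0$.

Let $S$ be the number of observed crashes. By Chebyshev's inequality, $d/32<S<3d/32$ fails with probability at most $64/d\le1/4$. Some asset crashes twice with probability at most $T^2/(2n')=1/4$. Suppose that neither exception occurs.

Define $\boldsymbol\pi$ by $\pi_0=1$, $\pi_i=-a$ for the crashed assets, and $\pi_i=aS/(n'-S)$ for the others. Then $\|\boldsymbol\pi\|^2\le1+2a^2S\le1+3C^2/4\le C^2$, so $\boldsymbol\pi\in\Pi$. Its observed losses are $-2\gamma$ at the $S>k$ crashes and $-B$ elsewhere, so its empirical VaR is $-2\gamma$.

The weights $u_t=k/S$ at the crashes give a subgradient $\boldsymbol g$ of the objective of (4). At the assets $i\ge1$ that did not crash, $g_i$ has a common value $\bar g\le\lambda a$. At the crashed assets, $g_i=B/S-\lambda a\ge\lambda a$, because $S\le d/4$. Hence, for all $\boldsymbol\pi'\in\Pi$,

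$$\boldsymbol g^\top(\boldsymbol\pi'-\boldsymbol\pi)=\sum_{i\text{ crashed}}(g_i-\bar g)(\pi_i'+a)\ge0,$$

and so $\boldsymbol\pi=\boldsymbol\pi_\lambda$. A new crash of any other asset produces a positive loss. Thus $V(\boldsymbol\pi_\lambda)\ge(1-S/n')\,d/(16T)\ge d/(32T)$. □

The second part shows that the term $10B^2/(\lambda\gamma)$ in $K$, and with it condition (7), can in general be improved only by a constant factor.

The first part concerns the square root in (8). Fix $\beta$ and $\delta<1/2$, and let $z_\delta$ be the upper $\delta$-quantile of the standard normal law. By the central limit theorem, any valid deterministic bound is at least $(1-\beta)+(z_\delta+o(1))\sqrt{\beta(1-\beta)/T}$ as $T\to\infty$. For $\beta\ge1/2$ and $\delta\le1/4$, the bound (8) therefore has the asymptotic order that is unavoidable for a single portfolio fixed in advance, apart from the term $\frac12\ln(k+2)$ in $L_0$.

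## 4 Application to Tracking Portfolio

Let $\mathcal I$ be the return of a target index, and take the tracking error $f(\boldsymbol\pi,\mathcal I,\boldsymbol{\mathcal R}):=|\mathcal I-\boldsymbol{\mathcal R}^\top\boldsymbol\pi|$ as the loss. Define $\alpha_\beta^T$, $\phi_\beta^T$, $\boldsymbol\pi_\lambda$ and $\rho_\lambda$ from this loss as in Section 2.

**Theorem 2** *Let $(I_t,\boldsymbol R_t)$, $t=1,\dots,T$, be independent copies of $(\mathcal I,\boldsymbol{\mathcal R})$, where $\|\boldsymbol{\mathcal R}\|\le B$ and $\mathcal I$ is any real random variable. Let $\Pi$ be a fixed nonempty closed convex set. Then Theorem 1 and Corollary 1 hold for the tracking error with the same constants.*

The proof is in the Appendix. In contrast to Theorem 2 of Gotoh and Takeda (2011), the deviation term is not doubled, and the index return need not be bounded.

## 5 Concluding Remarks

We have shown that the loss probability of a portfolio can be bounded through its residual in a penalized CVaR minimization. For the minimizer, the norm bound fixes a sample size beyond which no complexity term remains.

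The results have several limits. We do not know whether $\frac12\ln(K+2)$ can be removed from $L(\boldsymbol\pi)$, or whether the factor $\ln(3T)$ can be reduced to the logarithms in (2). A minimizer of the nonconvex empirical VaR need not have a small residual, so we claim no improvement on (2) for it. The proof also relies on Euclidean geometry, and we have not optimized the constants.

## A Proofs of Theorems

**On the counting argument.** We add $m$ new observations to the sample. We then count the $m$-subsets whose members all incur a large loss when the portfolio is selected without them.

This reduction, the use of optimality conditions to bound the variance of a random solution, and an entropy induction that reveals one index at a time are found in Hanneke and Kontorovich (2026). The additional ingredients here are:

- a potential that charges each unit of tail weight only once;
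- a second-variation argument, whose linear reweighting is suggested by stochastic localization (Eldan 2013);
- a second potential that absorbs the residual;
- the observation that the VaR is an order statistic of the enlarged sample.

**An auxiliary function.** Let $h(x):=-x\ln x-(1-x)\ln(1-x)$. For $a,b\ge0$ and $x:=a/(a+b)$, define

$$g(a,b):=(a+b)h(x),\qquad G(a,b):=(a+b)\big(h(x)+x^2\ln4\big),$$

with value zero at the origin. The function $h(x)+x^2\ln4$ has second derivative $2\ln4-1/(x(1-x))<0$. Thus $G$ is nonnegative, continuous, concave and positively homogeneous, and hence superadditive. We need two further properties.

First,

$$h(a)\le G(a,b)\qquad\text{if }0<a<1\text{ and }2a+b\ge1.\tag{10}$$

Indeed, $g$ increases in its second argument, so $h(a)=g(a,1-a)\le g(a,a+b)$. Moreover,

$$\frac{g(a,a+b)-g(a,b)}{a+b}=(1+x)\ln(1+x)+(1-x)\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{j(2j-1)}\le x^2\ln4.$$

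Second, if $a,b>0$ and $2a+b<1$, then for all real $y,y'$,

$$\frac{\mathrm d^2}{\mathrm d\epsilon^2}G\big(a(1+\epsilon y),\,b(1+\epsilon y')\big)\Big|_{\epsilon=0}\le-\frac49ab(y-y')^2.\tag{11}$$

The left-hand side equals $-\frac{ab}{a+b}\big(1-2x(1-x)\ln4\big)(y-y')^2$. The assumption $2a+b<1$ means $1/(a+b)>1+x$. Since $2\ln4<2.8$, (11) follows from

$$(1+x)\big(1-2.8x(1-x)\big)=1-1.8x+2.8x^3\ge1-1.2\sqrt{3/14}>\frac49\qquad(0\le x\le1).$$

For random vectors we write $\operatorname{Cov}(\boldsymbol X,\boldsymbol Y):=\mathbb E[(\boldsymbol X-\mathbb E\boldsymbol X)^\top(\boldsymbol Y-\mathbb E\boldsymbol Y)]$ and $\operatorname{Var}(\boldsymbol X):=\operatorname{Cov}(\boldsymbol X,\boldsymbol X)$.

**Lemma 1** *Let $\mathcal F$ be a nonempty family of $m$-subsets of $\{1,\dots,M\}$. Let $k>0$, $\kappa\ge1$ and $\sigma\ge0$, and let $\boldsymbol z_1,\dots,\boldsymbol z_M$ be vectors of norm at most one in a Euclidean space. Suppose that each $J\in\mathcal F$ is assigned a vector $\boldsymbol v$, weights $\boldsymbol u\in[0,1]^M$ with $\sum_tu_t=k$, and numbers $r_1,\dots,r_M$, such that each $r_t-\boldsymbol z_t^\top\boldsymbol v$ does not depend on $J$. Assume the following.*

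- *(a) For $t\in J$, we have $u_t=0$ and $r_t\ge1$.*
- *(b) For $t\notin J$, we have $u_t=1$ if $r_t>0$, and $u_t=0$ if $r_t<0$.*
- *(c) Under every distribution of $J$ on $\mathcal F$, we have $\operatorname{Var}(\boldsymbol v)\le\frac{4\kappa}9[Q]^++\sigma$, where $Q:=-\sum_t\operatorname{Cov}(u_t,r_t)$.*

*Then $\ln|\mathcal F|\le G(m,\kappa k)+8\sigma\ln(1+\sqrt{mM})$.*

**Proof.** Let $\xi_t$ be the indicator of $t\in J$, and put $\zeta_t:=1-\xi_t-u_t\in[0,1]$. By (a) and (b),

$$\xi_tr_t\ge\xi_t,\qquad u_tr_t\ge0,\qquad\zeta_tr_t\le0.\tag{12}$$

For a distribution $\mu$ of $J$, let $H(\mu)$ be its entropy, and put

$$p_t:=\mathbb E\xi_t,\qquad q_t:=\mathbb Eu_t,\qquad o_t:=\mathbb E\zeta_t,\qquad Z:=\sum_t\sqrt{p_to_t}.$$

For a nonempty $\mathcal A\subset\mathcal F$, let $U(\mathcal A)$ be the set of indices that belong to some but not all members of $\mathcal A$. Fix $s>8\sigma$. We claim that every distribution $\mu$ on $\mathcal A$ satisfies

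$$H(\mu)\le\Psi_{\mathcal A}(\mu):=\sum_{t\in U(\mathcal A)}G(p_t,\kappa q_t)+s\ln(1+Z).\tag{13}$$

Each summand of $\Psi_{\mathcal A}$ is nonnegative, continuous and concave in $\mu$.

We use induction on $|\mathcal A|$. The claim is clear for $|\mathcal A|=1$. Let $|\mathcal A|\ge2$, write $U=U(\mathcal A)$, and let $\mu$ maximize $H-\Psi_{\mathcal A}$. It suffices to prove (13) for this $\mu$.

If the support $\mathcal A'$ of $\mu$ is a proper subfamily, then $H(\mu)\le\Psi_{\mathcal A'}(\mu)\le\Psi_{\mathcal A}(\mu)$ by induction. We may therefore assume that $\mu$ has full support, so that $0<p_t<1$ exactly for $t\in U$.

*Case 1: $2p_t+\kappa q_t\ge1$ for some $t\in U$.* Split $\mathcal A$ into $\mathcal A_1$ and $\mathcal A_0$ according to $\xi_t$, with conditional distributions $\mu_1$ and $\mu_0$. Both $U(\mathcal A_1)$ and $U(\mathcal A_0)$ lie in $U\setminus\{t\}$. The chain rule, the induction hypothesis and concavity give

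$$H(\mu)=h(p_t)+p_tH(\mu_1)+(1-p_t)H(\mu_0)\le h(p_t)+\Psi_{\mathcal A}(\mu)-G(p_t,\kappa q_t).$$

By (10), this proves (13).

*Case 2: $2p_t+\kappa q_t<1$ for all $t\in U$.* We show that this cannot occur at a maximizer. Since $\kappa\ge1$, we have $o_t>p_t$ on $U$. The sum $\sum_{t\in U}p_t$ is positive, and it equals $m$ minus the number of indices common to all members of $\mathcal A$. It is thus at least one, and so $Z\ge1$.

For $w\in\{\xi,u,\zeta\}$ with $\mathbb Ew_t>0$, define the weighted means

$$\boldsymbol v_t^w:=\frac{\mathbb E[w_t(\boldsymbol v-\mathbb E\boldsymbol v)]}{\mathbb Ew_t},\qquad r_t^w:=\frac{\mathbb E[w_tr_t]}{\mathbb Ew_t}=\mathbb Er_t+\boldsymbol z_t^\top\boldsymbol v_t^w.$$

By (12), $r_t^\xi\ge1$, $r_t^u\ge0$ and $r_t^\zeta\le0$. In particular,

$$\|\boldsymbol v_t^\xi-\boldsymbol v_t^\zeta\|\ge1\qquad(t\in U).\tag{14}$$

We first bound $Q$. If $q_t=0$, which includes the case $p_t=1$, then $\operatorname{Cov}(u_t,r_t)=0$. If $p_t=0$, then

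$$\operatorname{Cov}(u_t,r_t)=(1-q_t)\mathbb E[u_tr_t]-q_t\mathbb E[\zeta_tr_t]\ge0.$$

For the remaining indices, put $\Delta_t:=r_t^\xi-r_t^u$. Using $r_t^\zeta\le0$, $o_t>p_t$ and $r_t^u\ge\max\{0,1-\Delta_t\}$, we get

$$-\operatorname{Cov}(u_t,r_t)=q_t\big[p_t\Delta_t+o_t(r_t^\zeta-r_t^u)\big]\le p_tq_t(2\Delta_t-1)\le p_tq_t\Delta_t^2.$$

Since $|\Delta_t|\le\|\boldsymbol v_t^\xi-\boldsymbol v_t^u\|$, assumption (c) yields

$$\operatorname{Var}(\boldsymbol v)\le\frac{4\kappa}9W+\sigma,\qquad W:=\sum_{t\in U,\ q_t>0}p_tq_t\|\boldsymbol v_t^\xi-\boldsymbol v_t^u\|^2.\tag{15}$$

For each coordinate $i$ of $\boldsymbol v$ and small $|\epsilon|$, consider the distribution $\mu(J)\big(1+\epsilon(v_i-\mathbb Ev_i)\big)$ on $\mathcal A$. Under it, a positive mean $\mathbb Ew_t$ is multiplied by $1+\epsilon(\boldsymbol v_t^w)_i$, and a zero mean remains zero. Let $\mathcal D$ denote the second derivative at $\epsilon=0$, summed over $i$.

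Direct differentiation gives $\mathcal DH=-\operatorname{Var}(\boldsymbol v)$. By (11), and because $G(a,0)$ is linear in $a$,

$$\mathcal D\sum_{t\in U}G(p_t,\kappa q_t)\le-\frac{4\kappa}9W.$$

Only indices in $U$ contribute to $Z$, so (14) gives

$$\mathcal DZ=-\frac14\sum_{t\in U}\sqrt{p_to_t}\,\|\boldsymbol v_t^\xi-\boldsymbol v_t^\zeta\|^2\le-\frac Z4.$$

As $Z\ge1$, it follows that $\mathcal D\ln(1+Z)\le\mathcal DZ/(1+Z)\le-1/8$. Together with (15), these estimates give

$$\mathcal D(H-\Psi_{\mathcal A})\ge-\operatorname{Var}(\boldsymbol v)+\frac{4\kappa}9W+\frac s8\ge\frac s8-\sigma>0.$$

This contradicts the maximality of $\mu$, and (13) is proved.

Finally, let $\mu$ be uniform on $\mathcal F$. We have $\sum_tp_t=m$ and $\sum_tq_t=k$, so the sum in (13) is at most $G(m,\kappa k)$ by nonnegativity and superadditivity. Also, $Z\le\sum_t\sqrt{p_t}\le\sqrt{mM}$. Letting $s$ decrease to $8\sigma$ completes the proof. □

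**Lemma 2** *Let $\Pi,k,\lambda,\gamma,K$ be as in Theorem 1, and let $\rho\ge0$. Let $\ell_1,\dots,\ell_M$ be affine functions on $\mathbb R^n$ whose gradients $\boldsymbol x_t$ have norm at most $B$. Call an $m$-subset $J$ of $\{1,\dots,M\}$ admissible if there are $\boldsymbol\pi\in\Pi$, $\alpha\in\mathbb R$ and $\boldsymbol u\in[0,1]^M$ with $\sum_tu_t=k$ such that:*

- *(A1) $\alpha$ is the $(\lfloor k\rfloor+m+1)$-th largest of $\ell_1(\boldsymbol\pi),\dots,\ell_M(\boldsymbol\pi)$;*
- *(A2) for $t\in J$, we have $u_t=0$ and $\ell_t(\boldsymbol\pi)\ge\alpha+\gamma$;*
- *(A3) for $t\notin J$, we have $u_t=1$ if $\ell_t(\boldsymbol\pi)>\alpha$, and $u_t=0$ if $\ell_t(\boldsymbol\pi)<\alpha$;*
- *(A4) for some $\boldsymbol\eta\in N_\Pi(\boldsymbol\pi)$, the vector $\boldsymbol b:=\frac1k\sum_tu_t\boldsymbol x_t+\lambda\boldsymbol\pi+\boldsymbol\eta$ has norm at most $\lambda\rho$.*

*Then the number of admissible sets is at most $\mathrm e^{G(m,K)}(1+\sqrt{mM})^{90B^2\rho^2/\gamma^2}$.*

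**Proof.** We may assume that an admissible set exists. Choose one $(\boldsymbol\pi,\alpha,\boldsymbol u,\boldsymbol\eta)$ for each admissible $J$, and put

$$r_t:=\frac{\ell_t(\boldsymbol\pi)-\alpha}\gamma,\qquad\boldsymbol v:=\frac{\sqrt2}\gamma\begin{pmatrix}B\boldsymbol\pi\\ \alpha\end{pmatrix},\qquad\boldsymbol z_t:=\frac1{\sqrt2}\begin{pmatrix}\boldsymbol x_t/B\\-1\end{pmatrix}.$$

All assumptions of Lemma 1 other than (c) are immediate. To verify (c), let $J$ have any distribution on the admissible sets, and let primes denote an independent copy.

Monotonicity of the normal cone gives $\operatorname{Cov}(\boldsymbol\eta,\boldsymbol\pi)=\frac12\mathbb E[(\boldsymbol\eta-\boldsymbol\eta')^\top(\boldsymbol\pi-\boldsymbol\pi')]\ge0$. Since $\sum_tu_t$ is constant, $\operatorname{Cov}(\sum_tu_t\boldsymbol x_t,\boldsymbol\pi)=-\gamma Q$. Taking the covariance of $\boldsymbol b$ with $\boldsymbol\pi$ and using the Cauchy–Schwarz inequality, we obtain

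$$\operatorname{Var}(\boldsymbol\pi)\le\frac{\gamma Q}{\lambda k}+\rho\sqrt{\operatorname{Var}(\boldsymbol\pi)}\le\frac{\gamma Q}{\lambda k}+\frac1{10}\operatorname{Var}(\boldsymbol\pi)+\frac52\rho^2.$$

By (A1), $\alpha$ is the same $B$-Lipschitz function of $\boldsymbol\pi$ for every $J$. Hence $\operatorname{Var}(\alpha)=\frac12\mathbb E(\alpha-\alpha')^2\le B^2\operatorname{Var}(\boldsymbol\pi)$, and

$$\operatorname{Var}(\boldsymbol v)\le\frac{4B^2}{\gamma^2}\operatorname{Var}(\boldsymbol\pi)\le\frac49\cdot\frac{10B^2}{\lambda\gamma k}[Q]^++\frac{100B^2\rho^2}{9\gamma^2}.$$

Lemma 1 now applies with $\kappa=K/k$ and $\sigma=100B^2\rho^2/(9\gamma^2)$. □

**Proof of Theorem 1.** The events below are projections of Borel sets, so they are measurable in the completed probability space.

*Reduction to counting.* For an integer $j\ge0$, define $\bar\rho_j\ge0$ by $90B^2\bar\rho_j^2\ln(3T)/\gamma^2=j$. Let $E_j(\epsilon)$ be the event that some $\boldsymbol\pi\in\Pi$ has $\rho_\lambda(\boldsymbol\pi)\le\bar\rho_j$ and $V(\boldsymbol\pi)>\epsilon$.

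For $1\le m\le T$, extend the sample to $N:=T+m$ independent returns. Call an $m$-subset $J$ *bad* if there is a $\boldsymbol\pi\in\Pi$ with the following properties. Computed from the $T$ returns outside $J$, its residual is at most $\bar\rho_j$, and its empirical VaR $\alpha$ satisfies $f(\boldsymbol\pi,\boldsymbol R_t)>\alpha+\gamma$ for all $t\in J$.

A bad set is admissible for $\ell_t=f(\cdot,\boldsymbol R_t)$, $M=N$ and $\rho=\bar\rho_j$. Indeed, (A1) holds because all $m$ omitted losses exceed $\alpha$. Conditions (A2)–(A4) follow from (3) and the definition of the residual, with zero weights on $J$. Since $1+\sqrt{mN}\le3T$, Lemma 2 shows that there are at most $\mathrm e^{G(m,K)+j}$ bad sets.

Given the first $T$ returns, on $E_j(\epsilon)$ the set $\{T+1,\dots,N\}$ is bad with conditional probability at least $\epsilon^m$. By exchangeability, every $m$-subset is equally likely to be bad. Therefore

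$$\epsilon^m\,\mathbb P(E_j(\epsilon))\le\mathrm e^{G(m,K)+j}\Big/\binom Nm.\tag{16}$$

*Estimating the count.* Put $x:=m/(K+m)$. The inequality $\ln(1+y)\le y-y^2/(2(1+y))$ for $y\ge0$ gives $K\ln(1+m/K)\le m-mx/2$. By convexity, $\mathrm e^{(\ln4-1/2)x}\le1+\frac32x$ on $[0,1]$. Thus

$$\mathrm e^{G(m,K)}=\Big(\frac{K+m}m\Big)^m\Big(1+\frac mK\Big)^K4^{mx}\le\Big(\frac{\mathrm e(K+2.5m)}m\Big)^m.$$

We also have $\binom Nm\ge T^m/m!$ and $m!\le\mathrm e\sqrt m\,(m/\mathrm e)^m$, as well as

$$\sqrt m\,(K+2.5m)^m\le\sqrt{K+2}\,(K+3m)^m.$$

The last inequality is clear for $m\le K$. For $m>K$, the ratio of the two bases is at least $8/7$, and $(8/7)^m\ge1+m/7\ge\sqrt{m/2}$. Substituting into (16), we get

$$\mathbb P(E_j(\epsilon))\le\mathrm e^{j+1}\sqrt{K+2}\,\Big(\frac{K+3m}{T\epsilon}\Big)^m.\tag{17}$$

*Choice of $m$.* Put $L_j:=\ln(2\mathrm e\sqrt{K+2}/\delta)+j\ln(2\mathrm e)\ge2$ and $\epsilon_j:=\varepsilon_T(K,L_j)$. If $\epsilon_j\ge1$, then $E_j(\epsilon_j)$ is empty. Otherwise, let

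$$y:=\sqrt{L_j(K+3L_j)/3}\le L_j+\sqrt{KL_j/3},\qquad m:=\lceil L_j+y\rceil.$$

Then $m\le T\epsilon_j<T$. With $y':=m-L_j\in[y,y+1]$, we have $\mathrm e^{L_j/m}\le(1-L_j/m)^{-1}=1+L_j/y'$. Hence

$$(K+3m)\mathrm e^{L_j/m}\le(K+3L_j+3y')\Big(1+\frac{L_j}{y'}\Big)\le K+6L_j+6y+3\le T\epsilon_j.$$

By (17), $\mathbb P(E_j(\epsilon_j))\le\mathrm e^{j+1-L_j}\sqrt{K+2}=2^{-j-1}\delta$. With probability at least $1-\delta$, none of these events occurs.

For a given $\boldsymbol\pi$, take $j=\lceil90B^2\rho_\lambda(\boldsymbol\pi)^2\ln(3T)/\gamma^2\rceil$. Then $\rho_\lambda(\boldsymbol\pi)\le\bar\rho_j$. Since $4\mathrm e^2<30$ and $90\ln(2\mathrm e)<160$, we also have $L_j\le L(\boldsymbol\pi)$. This proves (5).

*The lower bound.* This part is a compression argument of the kind used in the scenario approach. Let $Y:=\mathbb P\{f(\boldsymbol\pi_\lambda,\boldsymbol{\mathcal R})<\alpha_\beta^T(\boldsymbol\pi_\lambda)\}$, and draw $N=T+m$ returns for any $m\ge1$. Let $\hat{\boldsymbol\pi}$ solve (4) for all $N$ returns with the same value of $k$, and let $\hat\alpha$ be its $(\lfloor k\rfloor+1)$-th largest loss.

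Suppose that, for the solution computed without an $m$-subset $J$, every loss in $J$ lies strictly below the empirical VaR. Extending the weights (3) by zeros shows that this solution is optimal for all $N$ returns. It therefore equals $\hat{\boldsymbol\pi}$, and its VaR equals $\hat\alpha$. Consequently, $J$ avoids the indices with $f(\hat{\boldsymbol\pi},\boldsymbol R_t)\ge\hat\alpha$, of which there are more than $k$. Exchangeability gives $\mathbb EY^m\le(1-k/N)^m$.

Put $\epsilon:=k/N-\ln(1/\delta)/m$. If $\epsilon>0$, Markov's inequality gives

$$\mathbb P\{1-Y\le\epsilon\}\le\Big(\frac{1-k/N}{1-\epsilon}\Big)^m\le\mathrm e^{-m(k/N-\epsilon)}=\delta.$$

If $\epsilon\le0$, then $1-Y\ge\epsilon$ always. Now use $k/N\ge(1-\beta)(1-m/T)$ and take $m=\lceil\sqrt{T\ln(1/\delta)/(1-\beta)}\rceil$ to obtain (6). □

**Proof of Theorem 2.** The proofs of (6) and of Corollary 1 carry over unchanged. For (5), only the count of bad sets has to be reconsidered. Put $y_t(\boldsymbol\pi):=I_t-\boldsymbol R_t^\top\boldsymbol\pi$, and apply Lemma 2 to the $M=2N$ affine functions $\ell_{t,\pm}:=\pm y_t$.

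Let $J$ be bad, with portfolio $\boldsymbol\pi$ and empirical VaR $\alpha\ge0$. Define $J':=\{(t,\operatorname{sign}y_t(\boldsymbol\pi)):t\in J\}$. The subgradient attaining the residual has the form $-\frac1k\sum_{t\notin J}u_ts_t\boldsymbol R_t$. Here $\boldsymbol u$ satisfies (3), $s_t\in[-1,1]$, and $s_t=\operatorname{sign}y_t(\boldsymbol\pi)$ whenever $y_t(\boldsymbol\pi)\ne0$. Set $u_{t,\pm}:=u_t(1\pm s_t)/2$ for $t\notin J$, and $u_{t,\pm}:=0$ for $t\in J$. These weights sum to $k$, and (A2) and (A4) hold for $J'$.

The $N$ largest of the values $\ell_{t,\pm}(\boldsymbol\pi)$ are the numbers $|y_t(\boldsymbol\pi)|$, and $\lfloor k\rfloor+m+1\le N$. This gives (A1).

For (A3), a function outside $J'$ with value above $\alpha$ is the positive one of a pair with $t\notin J$ and $u_t=1$, so its weight is one. A function with value below $\alpha$ either belongs to a pair with $|y_t(\boldsymbol\pi)|<\alpha$ or is strictly negative. Its weight is zero in both cases.

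Thus $J'$ is admissible, and it determines $J$. Since $1+\sqrt{2mN}\le3T$ for $m\le T$, there are again at most $\mathrm e^{G(m,K)+j}$ bad sets. Hence (16) holds, and the rest of the proof of Theorem 1 applies. □
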